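# A Plateau at 1/e in the Minimax Regret of Heterogeneous Multi-Player Bandits with Non-Zero Rewards on Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-player bandit model of Magesh and Veeravalli. There are $K$ players and $M$ arms, and a mean reward depends on the player, the arm, and the number of players on the arm, up to a capacity $N$. Their policy has every player sample all $MN$ combinations of arm and load. We ask how much can be learned before this is possible. In large systems with $K=\Theta(MN)$, the minimax regret is $(1-o(1))KT$ for horizons $T=o(M+N)$. It falls to $(1/e+o(1))KT$ by $T=(M+N)\,\mathrm{polylog}(MN)$, and stays there as long as $T=o(M\sqrt N)$. It remains of order $KT$ up to $T=MN^{1-\beta}$, for every $\beta>0$. The constant $1/e$ is attained by players who observe only their own rewards. The lower bounds hold for a central controller with noiseless rewards and unlimited computation.

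## I. Introduction

In a multi-armed bandit problem, a player repeatedly chooses among arms with unknown reward distributions. Performance is measured by regret, the reward lost relative to the best fixed choice. The classical theory [2] fixes the system and lets the horizon $T$ grow, so the cost of trying every option once is a constant. In a large system, that cost can take up the whole horizon.

### A. Multi-player bandits with non-zero rewards on collisions

Multi-player bandits model users who share wireless channels without a coordinator [3]. Magesh and Veeravalli [1] allow rewards to differ across players and to remain positive when up to $N$ players share an arm. Each player thus has $MN$ unknown means, and there may be as many as $MN$ players. Their policy has regret $O(\log^{1+\delta}T)$ for a fixed system. Its exploration phase makes every player sample every arm at every load, and its regret bound exceeds the trivial bound $KT$ for $T\le KMN$. The authors note that it is intended for small systems.

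Does every player really need to try every arm at every load? If rewards do not depend on the load below capacity, a player has only $M$ means to learn. If they do not depend on the player, the arms can be examined in parallel in about $N$ time units. With both dependences present, it is not clear whether these two costs add or multiply.

### B. Previous related work

Heterogeneous rewards with zero reward on collisions are studied in [4]–[6], where [6] matches the order of the centralized regret. Non-zero collision rewards common to all players are treated in [8], [9]. Rewards that depend on both player and load appear in [1], [10], [11]. The policies in [1], [10] estimate the means load by load, while [11] assumes that the dependence on the load is known. We know of no earlier guarantee for the model of [1] that is non-trivial when $T<MN$.

With known means, the problem is welfare maximization in a player-specific congestion game, for which Blumrosen and Dobzinski [12] give constant-factor approximations. Approximation in a related asynchronous model is studied in [13]. The factor $1-1/e$ is familiar as a barrier for polynomial-time coverage algorithms [14] and for value queries to submodular functions [15], and it is used as a benchmark in online learning [16]. Here regret is measured against the true optimum, and the barrier comes from each player seeing only one reward per time unit.

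Our policy uses several known ideas: signalling by forced collisions [7], entropic smoothing [17], the Frank–Wolfe method [18], price adjustment toward a high-entropy matching [19], and the rounding of [20]. The lower bound uses moment matching, as in [21], and the convergence of thinned distributions to the Poisson law [22]. Query lower bounds for set cover, in a different access model, appear in [23].

### C. Our contributions

We show that the two costs add up to a precise level of performance, and no further.

1. Decentralized players can learn a fraction $1-1/e$ of the optimal system reward, up to an error $o(K)$, in $(M+N)\,\mathrm{polylog}(MN)$ time units.
2. Guaranteeing any larger fraction takes $\Omega(M\sqrt N)$ time units, even with central control. This determines the minimax regret, including its leading constant, over a polynomially long range of horizons.
3. Making the regret $o(KT)$ takes $MN^{1-o(1)}$ time units. For that purpose, the exhaustive exploration in [1] is essentially necessary.

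## II. System Model

The players are $[K]=\{1,\dots,K\}$ and the arms are $[M]$, with $K\le MN$. At time $t$ the players choose an action profile $\mathbf a_t\in[M]^K$. The *load* $n_m(\mathbf a)$ is the number of players on arm $m$. A *cell* is a pair $c=(m,n)$ of an arm and a load, and we write $n_c=n$.

If player $j$ plays arm $m$ at load $n\le N$, it receives a reward in $(0,1]$ from a fixed distribution with mean $\mu_j(m,n)$. If $n>N$, the reward is zero. A zero reward therefore identifies an overload, a fact that [1] also uses to count the players. Given the actions, rewards are independent across players and time. As in [1], the means need not be monotone in the load. We do not require a unique optimum or any separation between means.

The system reward and the regret are
$$J(\mathbf a)=\sum_{j}\mu_j\big(a_j,n_{a_j}(\mathbf a)\big),\qquad R(T)=TJ_1-\mathbb E\sum_{t=1}^TJ(\mathbf a_t),$$
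where $J_1=J(\mathbf a^*)$ is the maximum of $J$.

In a *decentralized* policy, the players are synchronized and know their IDs and the parameters $K,M,N,T$. Each player otherwise uses only its own past actions and rewards and its private coins. A *centralized* policy sees all rewards and chooses all actions. Let $R^*_{\rm d}(T)$ and $R^*_{\rm c}(T)$ be the infimum, over policies of each kind, of the worst-case regret. Then
$$R^*_{\rm c}(T)\le R^*_{\rm d}(T)\le KT.$$

## III. Algorithm

The policy takes an accuracy parameter $\epsilon$ such that
$$1/\epsilon\in\{20,21,\dots\},\qquad M,N\ge\epsilon^{-2},\qquad K\ge2\epsilon MN. \tag{1}$$
Set
$$\Lambda=\lceil2\ln(MN)\rceil,\qquad\tau=\epsilon/\Lambda,\qquad\delta=\epsilon\tau,\qquad T_0=\Lambda/\epsilon^2 .$$
Condition (1) implies $1/\delta\le MN$. In the analysis of the policy, $O(\cdot)$ hides only absolute constants.

Arm $M$ is used for *parking*: a player with no other instruction plays it. The first $K'=GN$ players are *active* and form $G=\min\{\lfloor K/N\rfloor,M-1\}$ groups of size $N$. Thus $G\ge\epsilon M$ and $K-K'\le N$. In the description and analysis of the policy, $j$ ranges over active players and $c$ ranges over
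$$\mathcal C=[M-1]\times\mathcal N,\qquad\mathcal N=\mathbb Z\cap[\epsilon N,N].$$
The arms $m<M$ are dealt out evenly to the groups, at most $\lceil M/G\rceil\le1/\epsilon$ to each. The first member of a group is the *manager* of its arms.

We use two subroutines, which are justified in Appendix A.

**Lemma 1.** *There is a procedure of length $O(\Lambda)$, called a step, in which each active player may call one group, and all members of each group learn whether their group was called. A designated player can broadcast a bit to all active players in $O(\Lambda)$ steps.*

**Lemma 2.** *Suppose the active players are publicly divided into $G$ teams of size $N$. Suppose each team has, for each arm $m<M$, a public list of at most $u$ loads from $\mathcal N$. Then in $uMT_0/\epsilon$ time units every player can measure each cell on its team's lists, that is, collect a block of $T_0$ rewards from it.*

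Let $w_j(c)$ be the average of the first block that player $j$ collects from cell $c$. Later blocks are discarded. We may regard the whole table $w$ as drawn in advance, independently of the players' coins, although most of it may never be observed.

Call $w$ *accurate* if $|w_j(c)-\mu_j(c)|\le\epsilon$ for all $j,c$. By Hoeffding's inequality, this fails with probability at most $2(MN)^2e^{-2\Lambda}\le\epsilon$. Define $J_w$ like $J$, using $w$ in place of $\mu$ and counting only active players and cells in $\mathcal C$. For accurate $w$,
$$J(\mathbf a)\ge J_w(\mathbf a)-\epsilon MN,\qquad J_w(\mathbf a^*)\ge J_1-2\epsilon MN-2N. \tag{2}$$
In the second bound, estimation errors and small loads each cost at most $\epsilon MN$. Arm $M$ and the inactive players each cost at most $N$.

Each player keeps a private price $p_j\in[0,1]$, and all players keep a common price $\lambda\in[0,1]$ on the total load. Write $z=(\lambda,(p_j)_j)$. For a cell $c$ and a *toll* $q\ge0$, let
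$$x_{jc}(q)=\min\big\{1,e^{(w_j(c)-p_j-q)/\tau}\big\},\qquad B_c(q)=\sum_jx_{jc}(q),\qquad b_c(q)=\min\{B_c(q),n_c\}.$$
One can think of $B_c$ as the demand curve of the cell. Define
$$q_c=\min\{q\ge0:B_c(q)\le n_c\},\qquad x_{jc}=x_{jc}(q_c),\qquad h_c=\int_0^\infty b_c(q)\,dq.$$
For each arm $m<M$, define a distribution $y_m$ on $\mathcal N\cup\{0\}$ by
$$y_{m,n}\propto\exp\Big(\frac{h_{m,n}-2\lambda n}{\tau N}\Big),\qquad h_{m,0}=0. \tag{3}$$

The policy alternates two inexpensive kinds of sampling. The exploration phase tests every cell on a few players, which suffices to estimate $y$. The matching phase tests every player on a few cells drawn from $y$, which suffices to adjust the prices.

**Algorithm 1: Policy**

1. Set $z=0$. Player 1 draws $\ell^*$ uniformly from $[L]$, where $L=1/(\epsilon\delta)$, and broadcasts it.
2. In each epoch $\ell<\ell^*$, run Algorithm 2 and then Algorithm 3.
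3. In epoch $\ell^*$, run Algorithm 2 and then Algorithm 4.

**Algorithm 2: Exploration phase**

Let $\mathcal Q=\{0,\delta,2\delta,\dots,2\}$. Perform $4\Lambda\delta^{-4}$ independent trials of the following form.

1. The first member of each group broadcasts a uniformly random cyclic shift of $[N]$. This assigns the *labels* $1,\dots,N$ to the members of the group.
2. Sort the active players by label and then by ID, and cut the list into teams of size $N$. Each team measures all arms $m<M$ at each load in $\mathcal N$ that is a label of one of its members.
3. For each $q\in\mathcal Q$ and $c=(m,n)$, every player $j$ with label $n$ calls the group managing $m$ with probability $\delta x_{jc}(q)$. Cells with distinct loads and distinct managers can share a step.

Let $\hat P_c(q)$ be the fraction of trials in which a call for $(c,q)$ was heard. The manager computes
$$\hat b_c(q)=\min\{N\hat P_c(q)/\delta,\,n_c\},\qquad\hat h_c=\delta\sum_{q\in\mathcal Q,\,q<2}\hat b_c(q),$$
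and obtains $\hat y_m$ by using $\hat h$ in (3). It lets $\hat q_c$ be the least $q\in\mathcal Q$ with $\hat b_c(q)<n_c-\delta N$, or $2$ if there is none. Write $\hat x_{jc}=x_{jc}(\hat q_c)$.

**Algorithm 3: Matching phase**

In a *draw*, the managers independently sample $n_m\sim\hat y_m$ for all arms $m<M$. They broadcast these loads and the corresponding tolls $\hat q_{m,n_m}$. Every group then measures all cells $(m,n_m)$ with $n_m>0$. We set $\hat x_{j,(m,0)}=0$.

1. Perform $\epsilon^{-2}$ draws. Let $\bar d_j$ and $\bar Y$ be the averages of $\sum_m\hat x_{j,(m,n_m)}$ and $\sum_mn_m$ over the draws.
2. Update
$$p_j\leftarrow(1-\delta)p_j+\delta\mathbf 1\{\bar d_j>1\},\qquad\lambda\leftarrow(1-\delta)\lambda+\delta\mathbf 1\{\bar Y>K'\}.$$

**Algorithm 4: Exploitation phase**

1. Perform one draw. Each player $j$ marks each arm $m$ independently with probability $\hat x_{j,(m,n_m)}$. It applies to a marked arm with the largest $w_j(m,n_m)$, if there is one.
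2. Arm $m$ admits up to $n_m$ applicants, in order of ID.
3. Close arms in order of index until the loads $n_m$ of the open arms sum to at most $K'$. Release the players admitted to closed arms.
4. Fill each open arm to load exactly $n_m$ with unplaced active players. All others park. Play this profile from then on.

Appendix A shows how items 2–4 are carried out by signalling.

## IV. Main Result

**Theorem 1.** *Fix $\rho\in(0,1]$, and let $M,N\to\infty$ with $\rho MN\le K\le MN$. Let $R^*$ denote either $R^*_{\rm c}$ or $R^*_{\rm d}$.*

*(a) If $T=o(M+N)$, then $R^*(T)=(1-o(1))KT$.*

*(b) If $T\ge(M+N)\ln^{10}(MN)$ and $T=o(M\sqrt N)$, then*
$$R^*(T)=\Big(\frac1e+o(1)\Big)KT.$$

*(c) For every $\beta\in(0,1)$ there is $\gamma>0$ such that $R^*(T)\ge(\gamma-o(1))KT$ whenever $T\le MN^{1-\beta}$.*

*(d) If $T/(MN\ln(MN))\to\infty$, then $R^*_{\rm c}(T)=o(KT)$.*

*Proof.* Part (a) follows from Lemma 9 and the bound $R^*\le KT$.

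For (b), let $\epsilon\to0$ so slowly that (1) holds and $\epsilon^{-15}=o(\ln(MN))$. By Theorem 2, the players commit to a profile after $o(T)$ time units. Its expected loss per time unit is at most $J_1/e+O(\epsilon MN)$. Since $J_1\le K$, we get $R^*_{\rm d}(T)\le(1/e+o(1))KT$.

For the matching lower bound, fix an integer $U\ge3$ and let
$$\nu(0)=\frac1U,\qquad\nu(1)=1-\frac1{U-1},\qquad\nu(U)=\frac1{U(U-1)}.$$
A variable $X\sim\nu$ has $\mathbb EX=\mathbb E[X(X-1)]=1$, as does a Poisson$(1)$ variable. The conditions on $T$ imply $M/(\sqrt N\ln K)\to\infty$. Theorem 3 with $k=2$ gives $R^*_{\rm c}(T)\ge(1/e-1/U-o(1))KT$, and $U$ is arbitrary.

For (c), fix an integer $k>2/\beta$ and put $\gamma=1/(e(k+1)!)$. If $M\le N^{\beta/2}$, then $T=o(N)$ and (a) applies. Otherwise $MN^{-1/k}/\ln K\to\infty$. Let $\nu$ have generating function
$$e^{u-1}-\gamma(1-u)^{k+1}.$$
Its $i$th coefficient lies in $[0,2/(e\,i!)]$, because $\gamma\binom{k+1}i\le1/(e\,i!)$. Its first $k$ moments are those of Poisson$(1)$, and $\nu(0)=1/e-\gamma$. Theorem 3 gives the claim.

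For (d), the controller applies Lemma 2 with $u=N$ and learns all of $w$ in $\epsilon^{-3}MN\Lambda$ time units. It then plays a maximizer of $J_w$. By (2), this loses $O(\epsilon MN)$ per time unit in expectation. Let $\epsilon\to0$ slowly. ∎

**Remark 1.** Take $M=N$, $K=MN$ and $T=K^\alpha$. Then $R^*(T)/(KT)$ tends to $1$ for $\alpha<1/2$ and to $1/e$ for $1/2<\alpha<3/4$. It stays bounded away from zero for every $\alpha<1$. With central control, it tends to zero for $\alpha>1$.

**Remark 2.** The plateau needs the generality of the model in [1]. If all players have the same means, each group can measure its own arms, so a controller needs only $NT_0/\epsilon$ time units. If the means are non-increasing in the load, a controller can round loads down to multiples of $\lceil\epsilon N\rceil$, and Lemma 2 then takes $MT_0/\epsilon^2$ time units. In both cases the remaining loss is $O(\epsilon MN)$ per time unit. Our hard instances for (b) and (c) are therefore necessarily heterogeneous and non-monotone.

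**Remark 3.** We have not optimized the powers of $1/\epsilon$ and $\ln(MN)$. The policy establishes a scaling law and is not proposed as a practical protocol.

The next three sections supply the results used above.

## V. Exploration Phase

A cell holds up to $N$ players, so its demand curve is needed only to within a small fraction of $N$. This is why it suffices for each trial to test a cell on one player in $N$.

**Lemma 3.** *Fix $w$ and the prices $z$. With probability at least $1-\epsilon$, the exploration phase is successful, meaning that for all $j$ and $c$,*
$$e^{-8\epsilon}\le\hat y_c/y_c\le e^{8\epsilon},\qquad\hat x_{jc}\le x_{jc},\qquad\sum_j(x_{jc}-\hat x_{jc})\le3\epsilon N.$$
*In that case,*
$$\sum_{j,c}|\hat y_c\hat x_{jc}-y_cx_{jc}|+\sum_cn_c|\hat y_c-y_c|=O(\epsilon MN). \tag{4}$$

Appendix B contains the proof.

## VI. Matching Phase

### A. Description of the potential

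A *plan* is any pair $(x,y)$ in which each $y_m$ is a distribution on $\mathcal N\cup\{0\}$, each $x_{jc}\in[0,1]$, and $\sum_jx_{jc}\le n_c$. The pair defined from prices $z$ in Section III is the *ideal plan* at $z$. After a successful exploration phase, $(\hat x,\hat y)$ is also a plan.

For a plan, define its value, the demand for player $j$, and its total load by
$$V=\sum_{j,c}y_cx_{jc}w_j(c),\qquad d_j=\sum_cy_cx_{jc},\qquad Y=\sum_cy_cn_c.$$
These satisfy $V\le\sum_jd_j\le Y\le MN$. A plan may overuse a player or call for too many players in total. We therefore define its slack vector and its penalized value by
$$\mathbf g=\big(2(K'-Y),(1-d_j)_j\big),\qquad W=V-\sum_j(d_j-1)^+-2(Y-K')^+.$$

Let $\psi(x)=x-x\ln x$, let $H$ denote entropy in nats, and put
$$S=\tau\sum_{j,c}y_c\psi(x_{jc})+\tau N\sum_mH(y_m),\qquad\Phi(z)=\max_{\text{plans}}\big\{V+\langle\mathbf g,z\rangle+S\big\}.$$
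Write $\mathbf g(z)$ and $W(z)$ for the quantities of the ideal plan at $z$. The matching phase is a noisy Frank–Wolfe step for minimizing $\Phi$ over the cube $[0,1]^{1+K'}$. The associated gap is
$$\Gamma(z)=\max_{v\in[0,1]^{1+K'}}\langle\mathbf g(z),z-v\rangle\ge0.$$

### B. Analysis of the policy

**Theorem 2.** *Assume (1). After $O\big(\epsilon^{-15}(M+N)\ln^9(MN)\big)$ time units, Algorithm 1 plays a fixed profile $\mathbf a$ with*
$$\mathbb EJ(\mathbf a)\ge(1-1/e)J_1-O(\epsilon MN).$$

The proof uses three lemmas. In each of them we condition on an accurate table $w$.

**Lemma 4.** *The following hold for all prices $z,z'$.*

*(i) The ideal plan attains $\Phi(z)$. Also, $\Phi(z)\ge0$ and $\Phi(0)\le2MN$.*

*(ii) $W(z)\ge J_1-\Gamma(z)-4\epsilon MN$.*

*(iii) If $\|z-z'\|_\infty\le\delta$, then $\|\mathbf g(z)-\mathbf g(z')\|_1=O(\epsilon MN)$.*

This is proved in Appendix C. Part (iii) allows all players to change their prices at once, which keeps the number of epochs logarithmic in $MN$.

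**Lemma 5.** *The prices $z_{\ell^*}$ in the last epoch satisfy $\mathbb E\Gamma(z_{\ell^*})=O(\epsilon MN)$.*

*Proof.* Imagine that the price updates continue for $L$ epochs, so that $\ell^*$ is independent of the sequence $(z_\ell)$. Condition on the prices $z$ at the start of an epoch. Let $\bar{\mathbf g}=(2(K'-\bar Y),(1-\bar d_j)_j)$. The new prices are $z'=z+\delta(v-z)$, where $v_i=\mathbf 1\{\bar g_i<0\}$.

Using the ideal plan at $z'$ as a candidate in $\Phi(z)$ gives $\Phi(z')\le\Phi(z)+\langle\mathbf g(z'),z'-z\rangle$. By Lemma 4(iii),
$$\Phi(z')\le\Phi(z)-\delta\langle\mathbf g(z),z-v\rangle+O(\delta\epsilon MN). \tag{5}$$
The maximum in $\Gamma(z)$ is attained by the vector with entries $\mathbf 1\{g_i(z)<0\}$. Each coordinate where $v$ differs from this vector costs $|g_i(z)|$, which is then at most $|\bar g_i-g_i(z)|$. Since $\|\mathbf g(z)\|_1\le4MN$,
$$\Gamma(z)-\langle\mathbf g(z),z-v\rangle\le\min\{\|\bar{\mathbf g}-\mathbf g(z)\|_1,\,4MN\}. \tag{6}$$

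Condition further on a successful exploration phase, and use hats for the quantities of the plan $(\hat x,\hat y)$. By (4), $\|\hat{\mathbf g}-\mathbf g(z)\|_1=O(\epsilon MN)$. In a draw, $\sum_m\hat x_{j,(m,n_m)}$ is a sum of independent $[0,1]$ variables. It has mean $\hat d_j$ and variance at most $\hat d_j$. Hence, by Cauchy–Schwarz,
$$\sum_j\mathbb E|\bar d_j-\hat d_j|\le\epsilon\sum_j\hat d_j^{1/2}\le\epsilon MN,\qquad\mathbb E|\bar Y-\hat Y|\le N\sqrt M\le\epsilon MN.$$
Exploration fails with probability at most $\epsilon$, so (6) has expectation $O(\epsilon MN)$. Summing (5) over the epochs and using Lemma 4(i),
$$\frac1L\sum_{\ell=1}^L\mathbb E\Gamma(z_\ell)\le\frac{2MN}{\delta L}+O(\epsilon MN)=O(\epsilon MN).\qquad∎$$

**Lemma 6.** *Given a plan $(\hat x,\hat y)$, Algorithm 4 produces a profile with $\mathbb EJ(\mathbf a)\ge(1-1/e)\hat W-4\epsilon MN$.*

*Proof.* For $u\in(0,1]$, let
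$$\hat d_j(u)=\sum_c\hat y_c\hat x_{jc}\mathbf 1\{w_j(c)\ge u\}\le\hat d_j.$$
Loads and marks are independent across arms. So player $j$ marks an arm worth at least $u$ with probability at least
$$1-e^{-\hat d_j(u)}\ge(1-1/e)\min\{1,\hat d_j(u)\}\ge(1-1/e)\big(\hat d_j(u)-(\hat d_j-1)^+\big).$$
Integrating over $u$ and summing over $j$, the applications have expected total $w$-value at least $(1-1/e)\big(\hat V-\sum_j(\hat d_j-1)^+\big)$.

Given the loads, the number of marks on arm $m$ has mean and variance at most $n_m$. Rejections therefore cost at most $M\sqrt N\le\epsilon MN$ in expectation.

Closing arms costs at most their total load, which is at most $(\sum_mn_m-K')^++N$. Its expectation is at most
$$(\hat Y-K')^++N\sqrt M+N\le(\hat Y-K')^++2\epsilon MN.$$

The open loads sum to at most $K'$, so every open arm can be filled to exactly $n_m$. Each admitted player then plays the cell for which it applied, and all other rewards are non-negative. Since $2(1-1/e)\ge1$, we obtain $\mathbb EJ_w(\mathbf a)\ge(1-1/e)\hat W-3\epsilon MN$. Now apply (2). ∎

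*Proof of Theorem 2.* The time bound is computed in Appendix A. Suppose that $w$ is accurate and the last exploration phase is successful. By (4) and Lemma 4(ii),
$$\hat W\ge J_1-\Gamma(z_{\ell^*})-O(\epsilon MN).$$
The two failure events have total probability at most $2\epsilon$ and cost at most $2\epsilon MN$ in expectation. Lemmas 5 and 6 complete the proof. ∎

## VII. Lower Bounds

Throughout this section, $M,N\to\infty$ with $\rho MN\le K\le MN$, and the policy is centralized.

**Theorem 3.** *Fix $k\ge2$ and a distribution $\nu$ on the non-negative integers with $\sup_i i!\,\nu(i)<\infty$, whose first $k$ moments are those of Poisson$(1)$. If $T=o(MN^{1-1/k})$ and $MN^{-1/k}/\ln K\to\infty$, then*
$$R^*_{\rm c}(T)\ge\big(1/e-\nu(0)-o(1)\big)KT.$$

### A. Description of the hard instances

Fix $\eta\in(0,1/2)$. Let $\bar n=K/M$, $\mathcal D=\mathbb Z\cap[(1-\eta)\bar n,\bar n]$, and $D=|\mathcal D|=\Theta(N)$. We draw an instance as follows, with all choices independent.

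1. Each arm $m$ receives a load $\theta_m$, uniform on $\mathcal D$. The $M$ cells $(m,\theta_m)$ are called *planted*.
2. Each player $j$ draws $X_j\sim\nu$ and throws $X_j$ balls uniformly into the planted cells.
3. Each player puts a Poisson$(1/M)$ number of balls into every other cell of $[M]\times\mathcal D$.

Rewards are deterministic. A player receives $1$ in a cell containing one of its balls, and $\eta$ in any other cell of load at most $N$.

Let $\mathbb P_\nu$ be the joint law of the instance and the play. Let $\mathbb P_0$ be this law when $\nu$ is replaced by Poisson$(1)$. Under $\mathbb P_0$, all ball counts are independent Poisson$(1/M)$ variables, so the play is independent of $\theta$.

The planted cells can serve about a fraction $1-\nu(0)$ of the players, whereas the other cells can serve only about $1-1/e$. The moment condition makes the planted cells hard to locate.

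### B. Analysis of the hard instances

**Lemma 7.** *We have $\mathbb E_\nu J_1\ge(1-\nu(0)-\eta-o(1))K$. Moreover, with probability $1-o(1)$, in every profile at most $(1-1/e+\eta)K$ players receive reward $1$ from non-planted cells.*

*Proof.* Let each player with $X_j\ge1$ apply to the arm of its first planted ball. The number of applicants to arm $m$ is binomial with mean at most $\bar n$. Its expected excess over $\theta_m$ is thus at most $\eta\bar n+\sqrt{\bar n}$. On each arm $m<M$, admit up to $\theta_m$ applicants, and then fill the arm to load $\theta_m$ with unplaced players. This is possible because $\sum_m\theta_m\le K$. Send the rest to arm $M$. This gives
$$\mathbb E_\nu J_1\ge(1-\nu(0))K-\bar n-M(\eta\bar n+\sqrt{\bar n}),$$
which is the first claim.

Next fix $\theta$ and a choice of at most one non-planted cell on each arm. Each player independently has a ball in a chosen cell with probability at most $1-1/e$. By Hoeffding's inequality and a union bound, the second claim fails with probability at most $(N+1)^Me^{-2\eta^2K}=o(1)$. ∎

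**Lemma 8.** *Under the hypotheses of Theorem 3, there is $s=o(M)$ with the following property. For every policy, with $\mathbb P_\nu$-probability $1-o(1)$, at most $s$ arms carry their planted loads in each time unit up to $T$.*

*Proof.* We first compare the two laws for a single player. Let $F$ be the generating function of $\nu$, and let $f(u)=F(u)-e^{u-1}$. Since $i!\,\nu(i)$ is bounded, there is a constant $A\ge1$ that bounds $|f^{(r)}|$ on $[0,1]$ for all $r\ge0$. By the moment condition, $f$ and its first $k$ derivatives vanish at $1$. Taylor's theorem gives
$$|f^{(r)}(1-t)|\le A\,t^{(k+1-r)^+},\qquad 0<t\le1 .$$

Set
$$s=\big\lfloor M(2e^2A^2\bar n)^{-1/k}\big\rfloor,\qquad t=s/M.$$
Then $s=\Theta(MN^{-1/k})$, so $s=o(M)$ and $s/\ln K\to\infty$.

Let $Q_\nu$ and $Q_0$ be the laws of one player's counts in $s$ given planted cells. For counts $u_1,\dots,u_s$ with sum $r$, the multinomial formula gives
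$$Q_\nu(u_1,\dots,u_s)=\frac{M^{-r}}{\prod_iu_i!}F^{(r)}(1-t),\qquad Q_0(u_1,\dots,u_s)=\frac{M^{-r}}{\prod_iu_i!}e^{-t}.$$
The common prefactor sums to $t^r/r!$ over the counts with total $r$. Since $r+2(k+1-r)^+\ge k+1$,
$$\chi^2(Q_\nu\|Q_0)=e^t\sum_{r\ge0}\frac{t^r}{r!}f^{(r)}(1-t)^2\le e^2A^2t^{k+1}\le\frac{s}{2K}. \tag{7}$$

Let $E$ be the event that, by time $T$, either some player has visited more than $s$ distinct planted cells, or more than $s$ arms have carried their planted loads in a single time unit.

Under $\mathbb P_0$, condition on the actions, which are independent of $\theta$. Each of the $K+T$ counts in the definition of $E$ is then a sum of independent indicators, one per arm. Its mean is at most $\max\{T,M\}/D$. This is eventually at most $s/e^2$, because $sD=\Theta(MN^{1-1/k})$. By the Chernoff bound, each count exceeds $s$ with probability at most $e^{-s}$. Hence
$$\mathbb P_0(E)\le(K+T)e^{-s}. \tag{8}$$

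We now transfer this bound to $\mathbb P_\nu$. Under either law, given $\theta$, the vectors of planted counts are exchangeable and independent across players. We may therefore draw a vector $\zeta_j$ of planted counts for each player, and assign its $i$th coordinate to the $i$th distinct planted cell that the player visits. This does not change the joint law of $\theta$ and the play.

The action profile that first triggers $E$ is chosen before its rewards are seen. Thus $E$ is determined by $\theta$, the non-planted counts, the policy's coins, and the first $s$ coordinates of each $\zeta_j$. Only the last of these have different laws under $\mathbb P_\nu$ and $\mathbb P_0$. By Cauchy–Schwarz, (7) and (8),
$$\mathbb P_\nu(E)^2\le\big(1+\chi^2(Q_\nu\|Q_0)\big)^K\,\mathbb P_0(E)\le(K+T)e^{-s/2}=o(1),$$
where we used $T=O(K)$. ∎

*Proof of Theorem 3.* By Lemmas 7 and 8, with probability $1-o(1)$, every time unit up to $T$ has system reward at most
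$$(1-1/e+\eta)K+s\bar n+\eta K.$$
Here $s\bar n=o(K)$. By the first part of Lemma 7, the regret averaged over instances is at least $(1/e-\nu(0)-3\eta-o(1))KT$. Some instance has at least this regret, and $\eta$ is arbitrary. ∎

**Lemma 9.** *If $T=o(M+N)$, then $R^*_{\rm c}(T)\ge(1-o(1))KT$.*

*Proof.* We use two random instances. In both, unspecified rewards at loads up to $N$ equal $\eta$.

If $M\ge N$, give each player an independent uniformly random arm on which it receives $1$ at every load up to $N$. The construction in Lemma 7, with $X_j=1$, gives $\mathbb EJ_1\ge(1-\eta-o(1))K$. Fix the policy's coins and the arms of all players but $j$. Until $j$ first receives $1$, the play follows a sequence that does not depend on $j$'s arm. So $j$ receives $1$ by time $T$ with probability at most $T/M=o(1)$.

If $M<N$, draw $\theta$ as before and give every player reward $1$ in every planted cell. Then $J_1\ge(M-1)(1-\eta)\bar n$. By the same argument, arm $m$ carries its planted load by time $T$ with probability at most $T/D=o(1)$. It yields at most $\bar n$ per time unit at that load.

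In both cases the expected reward per time unit is at most $(\eta+o(1))K$, and $\eta$ is arbitrary. ∎

## VIII. Conclusion

When rewards depend on both the player and the load, the costs of learning arms and learning loads add until a fraction $1-1/e$ of the optimal reward is reached. Further progress takes at least order $M\sqrt N$ time units, and for vanishing regret per player the two costs essentially multiply. On the plateau, central control gives no first-order advantage over players who see only their own rewards.

Two questions remain open. We have not determined the leading constant for horizons between $M\sqrt N$ and $MN$, and in particular we have not shown that the plateau ends at $M\sqrt N$. We also do not know whether decentralized players can match Theorem 1(d) up to logarithmic factors.

## Appendix A: Subroutines and Running Time

### A. Proof of Lemma 1

A *pass* has one time unit for each binary digit of the group index and each value of that digit. In this time unit, the groups whose index has that value in that digit *listen*: all $N$ members of a listening group $i$ play arm $i$. Any other player plays arm $i$ if it is calling a listening group $i$, and otherwise parks. A listening group receives zero rewards exactly when a caller joins it. Distinct indices differ in some digit, so a pass delivers every call between distinct groups.

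Calls within a group take two more passes. In the first, such callers in group $i$ call group $i+1$ modulo $G$. In the second, the first member of that group calls group $i$ if it heard a call. These three passes form a step.

In a step, each group can receive one bit from a designated sender, provided that the senders are distinct. A broadcast doubles the number of informed groups in each step. ∎

### B. Proof of Lemma 2

The $G\le M-1$ teams rotate over the first $M-1$ arms, never sharing one. For each listed load $n\ge\epsilon N$, cover the team by at most $1/\epsilon$ subsets of size exactly $n$. Each subset plays the arm for $T_0$ time units while the rest of the team parks. Every visit to an arm is padded to $uT_0/\epsilon$ time units. ∎

### C. Running time of Algorithm 1

Every transmitted number has $O(\Lambda)$ bits, so it can be broadcast in $O(\Lambda^3)$ time units. We use König's theorem: the edges of a bipartite multigraph of maximum degree $\Delta$ can be split into $\Delta$ matchings.

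*Exploration.* In one trial, broadcasting the shifts takes $O(M\Lambda^3)$ time units. Each label is held by exactly $G$ players, so a team contains at most $N/G+2$ labels. By Lemma 2 and $G\ge\epsilon M$, measuring takes $O(\epsilon^{-4}\Lambda(M+N))$ time units.

For the calls, view each cell as an edge between its load and its manager. The degrees are at most $\max\{M,N/\epsilon\}$, and each matching takes one step per toll. The calls thus take $O(\epsilon^{-3}\Lambda^2(M+N))$ time units. There are $4\epsilon^{-8}\Lambda^5$ trials, so the phase takes $O(\epsilon^{-12}\Lambda^8(M+N))$ time units.

*Matching.* A draw takes $O(M\Lambda^3+\epsilon^{-3}M\Lambda)$ time units, and there are $\epsilon^{-2}$ draws.

*Exploitation.* The loads are public, so every active player knows which arms are closed. Members report their applications to their own groups in turn, in $O(N\Lambda)$ steps. For each arm, each group then sends its number of applicants to the manager, who replies with the number admitted. The multigraph of these messages has degree at most $2M$, so this takes $O(M\Lambda)$ steps.

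Finally, the number of vacancies on each arm and the number of unplaced players in each group are broadcast. Each unplaced active player now knows its rank among such players, and takes the vacancy of that rank if there is one.

There are at most $L=\epsilon^{-3}\Lambda$ epochs, so the total time is $O(\epsilon^{-15}\Lambda^9(M+N))$.

## Appendix B: Exploration Phase: Proof of Lemma 3

Fix $c$ and $q$. Let $\pi_i$ be the average of $x_{jc}(q)$ over group $i$, so that $\pi=\sum_i\pi_i=B_c(q)/N$. In a trial, the member with label $n_c$ is uniform in each group, independently across groups. A call is therefore heard with probability $P=1-\prod_i(1-\delta\pi_i)$.

We have $1-e^{-\delta\pi}\le P\le\delta\pi$, and hence $\min\{\pi,1\}-\delta/2\le P/\delta\le\pi$. It follows that
$$\big|\min\{NP/\delta,n_c\}-b_c(q)\big|\le\delta N/2.$$
By Hoeffding's inequality, $|\hat P_c(q)-P|>\delta^2/2$ has probability at most $2e^{-2\Lambda}$. There are at most $3(MN)^2$ pairs $(c,q)$. So with probability at least $1-\epsilon$,
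$$|\hat b_c(q)-b_c(q)|\le\delta N\qquad\text{for all }c\in\mathcal C,\ q\in\mathcal Q. \tag{9}$$
Assume (9) from now on.

*The distributions $\hat y_m$.* For $q\ge2$,
$$B_c(q)\le MNe^{-(q-1)/\tau}\le e^{-(q-2)/\tau}.$$
Thus $B_c(2)\le1$ and $\int_2^\infty b_c\le\tau\le\delta N$. Since $b_c$ is non-increasing with values in $[0,N]$, its Riemann sum on $[0,2]$ has error at most $\delta N$. Replacing $b_c$ by $\hat b_c$ adds at most $2\delta N$. Hence $|\hat h_c-h_c|\le4\delta N$. Each exponent in (3) changes by at most $4\epsilon$, which proves the bound on $\hat y_c/y_c$.

*The tolls $\hat q_c$.* Since $n_c\ge\epsilon N\ge20$, we have $\hat b_c(2)\le1+\delta N<n_c-\delta N$. So $\hat q_c$ satisfies its defining inequality, and (9) gives $B_c(\hat q_c)<n_c$. Therefore $\hat q_c\ge q_c$ and $\hat x_{jc}\le x_{jc}$.

If $\hat q_c=0$, then $\hat x_{jc}=x_{jc}$. Otherwise, minimality and (9) give $B_c(\hat q_c-\delta)\ge n_c-2\delta N$, so
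$$B_c(\hat q_c)\ge e^{-\delta/\tau}(n_c-2\delta N)\ge n_c-3\epsilon N.$$
As $B_c(q_c)\le n_c$, we obtain $\sum_j(x_{jc}-\hat x_{jc})\le3\epsilon N$.

Finally, (4) follows from these bounds together with $\sum_cy_c\le M$ and $\sum_j\hat x_{jc}\le n_c\le N$. ∎

## Appendix C: Matching Phase: Proof of Lemma 4

*(i)* The maximum of $\xi u+\tau\psi(\xi)$ over $\xi\in[0,1]$ is attained at $\xi=\min\{1,e^{u/\tau}\}$. Its value is $\int_{-\infty}^u\min\{1,e^{v/\tau}\}\,dv$. Apply this with $u=w_j(c)-p_j-q_c$. For any $\xi\in[0,1]^{K'}$ with $\sum_j\xi_j\le n_c$, we get
$$\sum_j\big[\xi_j(w_j(c)-p_j)+\tau\psi(\xi_j)\big]\le n_cq_c+\int_{q_c}^\infty B_c(q)\,dq=h_c. \tag{10}$$
Equality holds at $\xi_j=x_{jc}$, because either $q_c=0$ or $B_c(q_c)=n_c$.

After maximizing over $x$, the objective in $\Phi(z)$ is therefore
$$\sum_jp_j+2\lambda K'+\sum_m\Big[\sum_ny_{m,n}(h_{m,n}-2\lambda n)+\tau NH(y_m)\Big].$$
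This is maximized by the Gibbs distributions (3), so the ideal plan attains $\Phi(z)$.

Since $\psi$ is increasing and concave on $[0,1]$, every plan has $\sum_j\psi(x_{jc})\le K'\psi(N/K')=N(1+\ln G)$. Thus
$$0\le S\le\tau MN\big(1+\ln M+\ln(N+1)\big)\le\epsilon MN. \tag{11}$$
This gives $\Phi(0)\le2MN$. The plan that leaves every arm empty shows that $\Phi(z)\ge0$.

*(ii)* Form a plan from $\mathbf a^*$. Each arm $m<M$ whose load is in $\mathcal N$ keeps that load and its active players, and all other arms are empty. This plan has $V=J_w(\mathbf a^*)$, $d_j\le1$ and $Y\le K'+N$. By (2) and $\epsilon M\ge20$,
$$\Phi(z)\ge J_1-2\epsilon MN-4N\ge J_1-3\epsilon MN.$$
For the ideal plan,
$$\Gamma(z)=\langle\mathbf g(z),z\rangle+\sum_j(d_j-1)^++2(Y-K')^+.$$
Hence $W(z)=\Phi(z)-S-\Gamma(z)$, and (11) gives the claim.

*(iii)* Use primes for quantities at $z'$. We have $B'_c(q+\delta)\le B_c(q)$, and likewise with $z$ and $z'$ exchanged. So $|q'_c-q_c|\le\delta$, and each $x_{jc}$ changes by a factor of at most $e^{2\epsilon}$.

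Since $h_c$ is the maximum of the left side of (10), $|h'_c-h_c|\le\delta N$. The exponents in (3) then change by at most $3\epsilon$, so each $y_c$ changes by a factor of at most $e^{6\epsilon}$. Therefore
$$\|\mathbf g(z')-\mathbf g(z)\|_1\le(e^{8\epsilon}-1)\Big(\sum_jd_j+2Y\Big)=O(\epsilon MN).\qquad∎$$

## References

[1] A. Magesh and V. V. Veeravalli, "Decentralized heterogeneous multi-player multi-armed bandits with non-zero rewards on collisions," *IEEE Trans. Inf. Theory*, 2022. arXiv:1910.09089.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[3] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.*, 2024.

[4] I. Bistritz and A. Leshem, "Distributed multi-player bandits: a Game of Thrones approach," *NeurIPS*, 2018.

[5] E. Boursier, E. Kaufmann, A. Mehrabian, and V. Perchet, "A practical algorithm for multiplayer bandits when arm means vary among players," *AISTATS*, 2020.

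[6] C. Shi, W. Xiong, C. Shen, and J. Yang, "Heterogeneous multi-player multi-armed bandits: closing the gap and generalization," *NeurIPS*, 2021.

[7] E. Boursier and V. Perchet, "SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[8] C. Shi and C. Shen, "Multi-player multi-armed bandits with collision-dependent reward distributions," arXiv:2106.13669, 2021.

[9] A. Pacchiano, P. Bartlett, and M. Jordan, "An instance-dependent analysis for the cooperative multi-player multi-armed bandit," *ALT*, 2023.

[10] C. Tekin and M. Liu, "Online learning in decentralized multi-user spectrum access with synchronized explorations," *MILCOM*, 2012.

[11] T. Boyarski, A. Leshem, and V. Krishnamurthy, "Distributed learning in congested environments with partial information," arXiv:2103.15901, 2021.

[12] L. Blumrosen and S. Dobzinski, "Welfare maximization in congestion games," *IEEE J. Sel. Areas Commun.*, 2007.

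[13] S. Arroues-Paykin, E. Boursier, and V. Perchet, "Approximating optimal policies in heterogeneous asynchronous multi-player bandits," arXiv:2610.18514, 2026.

[14] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[15] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, 1978.

[16] M. Streeter and D. Golovin, "An online algorithm for maximizing submodular functions," *NeurIPS*, 2008.

[17] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, 2005.

[18] M. Jaggi, "Revisiting Frank–Wolfe: projection-free sparse convex optimization," *ICML*, 2013.

[19] S. Agrawal, V. Mirrokni, and M. Zadimoghaddam, "Proportional allocation: simple, distributed, and diverse matching with high entropy," *ICML*, 2018.

[20] L. Fleischer, M. Goemans, V. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum general assignment problems," *SODA*, 2006.

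[21] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem," *SIAM J. Comput.*, 2009.

[22] P. Harremoës, O. Johnson, and I. Kontoyiannis, "Thinning, entropy, and the law of thin numbers," *IEEE Trans. Inf. Theory*, 2010.

[23] P. Indyk, S. Mahabadi, R. Rubinfeld, A. Vakilian, and A. Yodpinyanee, "Set cover in sub-linear time," *SODA*, 2018.
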